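# Lotteries for Time Fairness in Online Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional time-independent fairness, introduced by Lechowicz et al. (2024), requires that within a designated $\alpha$ fraction of a knapsack, an item's chance of admission depend only on its value density. We ask what this requirement costs when the knapsack is oversubscribed by a factor of at most $D$. For $\alpha=1$ and densities in $[1,\theta]$, we determine the optimal randomized competitive ratio up to a universal constant for all parameters, and we find its asymptotic leading constant. The answer involves iterated logarithms: for small items and $\theta=D^s$ with $s$ a positive integer, it is $(1+o(1))D/\ln^{(s)}D$. Exempting an arbitrarily small part of the capacity from fairness lowers it to $\Theta(D^{s/(s+1)})$. Without a demand bound, we show that randomization cannot improve the deterministic trade-off between fairness and competitiveness. Finally, exact frequency predictions permit *unconditional* time fairness with ratio 2, which is optimal for arbitrary weights. The last two results correct claims of Lechowicz et al.

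## 1 Introduction

In the online knapsack problem (OKP), a provider with fixed capacity sees requests one at a time and must accept or reject each on the spot. The standard optimal algorithm grows more selective as capacity runs out, so it may refuse a request only because it came late. A lottery is a natural remedy.

**Example 1.1.** *A computing center publishes a table that assigns a probability $p(x)$ to each bid $x$ per unit of resource. It promises that any job that still fits is admitted with exactly these odds, whenever it arrives. The center does not know which jobs will come, but knows that together they will request at most $D$ times its capacity.*

Which table should the center publish, and how should it draw the winners? Admitting each job with probability about $1/D$ is $O(D)$-competitive. When bids vary widely, no table does better with independent coin flips. However, the promise concerns each job separately, so the center is free to correlate its draws. This work determines how much that freedom is worth.

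**Precursors to this work.** Zhou et al. (2008) showed that the optimal ratio for OKP with small items is $1+\ln\theta$. Building on Arsenis and Kleinberg (2022), Lechowicz et al. (2024) defined time-independent fairness (TIF) for OKP and its conditional relaxation, $\alpha$-CTIF. They found the optimal deterministic ratio under $\alpha$-CTIF. The promise in Example 1.1 is 1-CTIF. We know of no earlier study of CTIF under a demand bound, and of no lower bound for randomized CTIF algorithms beyond $1+\ln\theta$. Appendix A discusses other work and the origins of our tools.

**Our contributions.** Our main result is that the optimal 1-CTIF ratio is $\Theta(D/\Lambda)$, where $\Lambda$ is an explicit maximum of iterated logarithms (Thm. 4.2). We also obtain the leading constant for every bound on item weights. For $\alpha<1$, a lottery with a random opening time can do polynomially better, and we characterize the optimal ratio up to a factor $O(1+\ln\theta)$ (Thm. 4.6, Cor. 4.7). The table shows the case of small items and $\theta=D^s$, for a fixed integer $s\ge1$.

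| Fairness | Deterministic | Randomized |
|---|---|---|
| $\alpha=1$ | $\Theta(D^s)$ | $(1+o(1))\,D/\ln^{(s)}D$ |
| $1-1/D\le\alpha<1$ | $\Omega(D)$ | $\Theta(D^{s/(s+1)})$ |

The demand bound is essential. Without it, the deterministic lower bound of Lechowicz et al. holds for all randomized algorithms (Thm. 4.1). This is contrary to their conclusion that a random threshold is both optimal and 1-CTIF. In the other direction, correlated draws achieve TIF with frequency predictions (Thm. 4.8), which they state to be impossible. We explain both discrepancies where they arise.

## 2 Problem & Preliminaries

**Problem formulation.** The knapsack has capacity 1. An instance $\mathcal I$ is a finite sequence of items. Item $j$ has weight $w_j$, density $x_j$ and value $x_jw_j$. We write $z_j$ for the weight accepted before item $j$ arrives. The item *fits* if $z_j+w_j\le1$, and decisions are irrevocable.

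**Competitive analysis.** Instances are fixed independently of the algorithm's random choices. Let $\mathrm{ALG}(\mathcal I)$ be the expected value accepted and $\mathrm{OPT}(\mathcal I)$ the offline optimum. An algorithm is $\beta$-competitive if $\mathrm{OPT}(\mathcal I)\le\beta\,\mathrm{ALG}(\mathcal I)$ for all $\mathcal I$.

**Assumptions and additional notation.** The algorithm knows $\theta\ge1$, $\delta\in(0,1]$ and $D\ge2$ such that
$$x_j\in[1,\theta],\qquad w_j\in(0,\delta],\qquad \sum_j w_j\le D.$$
The usual model has $D=\infty$ and small items, meaning $\delta\to0$. We put
$$k=\lfloor1/\delta\rfloor,\qquad \kappa=1+1/k\in(1,2].$$
The $i$-fold iterates of $\exp$ and $\ln$ are $\exp^{(i)}$ and $\ln^{(i)}$, where $i=0$ gives the identity.

**Existing results.** The algorithm ZCL-Randomized of Zhou et al. (2008) draws one threshold and accepts every fitting item whose density reaches it. The threshold is at most 1 with probability $1/(1+\ln\theta)$.

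For $\alpha\in[1/(1+\ln\theta),1]$, let $\beta_\alpha$ be the unique positive solution of
$$(1-\alpha)\beta+\ln(\alpha\beta)=\ln\theta. \tag{1}$$
Thus $\beta_1=\theta$, and $\beta_\alpha=W(\theta(1-\alpha)/\alpha)/(1-\alpha)$ for $\alpha<1$, where $W$ is the Lambert function. Lechowicz et al. (2024, §4.1) give a deterministic $\alpha$-CTIF algorithm, ECT, whose ratio tends to $\beta_\alpha$ as $\delta\to0$. They show that no deterministic algorithm does better when $D=\infty$.

## 3 Time Fairness

We recall the two fairness notions of Lechowicz et al. and examine two obvious ways to randomize. Proofs not given in the text are in Appendix B.

### 3.1 Two notions of fairness

**Definition 3.1 (TIF).** An algorithm is *TIF* if there is a function $p:[1,\theta]\to[0,1]$ such that, on every instance, each item $j$ is accepted with probability $p(x_j)$.

**Definition 3.2 ($\alpha$-CTIF).** An algorithm is *$\alpha$-CTIF* if there are a closed interval $\mathcal A\subseteq[0,1]$ of length $\alpha$ and a function $p:[1,\theta]\to[0,1]$ such that, on every instance,
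$$\Pr[\text{item } j \text{ is accepted}\mid z_j+w_j\in\mathcal A]=p(x_j)$$
whenever the condition has positive probability.

We call $p$ the *table* and $\mathcal A$ the *window*. Item $j$ *arrives in the window* if $z_j+w_j\in\mathcal A$.

### 3.2 Random thresholds and independent coins

**Observation 3.3.** *For $\theta>1$, ZCL-Randomized is not 1-CTIF.*

*Proof.* Present $m+1$ items of density 1 and weight $1/m\le\delta$. The first is accepted with positive probability. The last fits exactly when the threshold exceeds 1, and is then rejected. ∎

Each fixed threshold is 1-CTIF with its own table, and this is the property that the argument of Lechowicz et al. (2024, §4.2) establishes. It does not survive averaging over thresholds, because the presence of free capacity is evidence that the threshold is high. Independent coins avoid this problem, but at a high cost.

**Proposition 3.4.** *An algorithm that accepts each fitting item by an independent coin of bias $p(x_j)$ has ratio at least $\min\{\theta,D-1\}$.*

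*Proof.* Suppose its ratio is $\beta<D-1$. A one-item instance gives $p(1)\ge1/\beta$. As $m\to\infty$, a run of $\lfloor(D-1)m\rfloor$ items of density 1 and weight $1/m$ therefore fills the knapsack with probability tending to 1. Appending $m$ items of density $\theta$ and the same weight shows that $\beta\ge\theta$. ∎

A competitive deterministic 1-CTIF algorithm must have $p\equiv1$, so its ratio is at least $\theta$ for every $D\ge2$.

## 4 Online Fair Algorithms

Let $R_\alpha=R_\alpha(\theta,D,\delta)$ be the infimum of the ratios of randomized $\alpha$-CTIF algorithms. We treat $D=\infty$ in §4.1, finite $D$ in §4.2 and §4.3, and predictions in §4.4.

### 4.1 Randomization alone does not help

**Theorem 4.1.** *If $D=\infty$ and $\alpha\in[1/(1+\ln\theta),1]$, then $R_\alpha\ge\beta_\alpha$. Hence, for small items, ECT is optimal among randomized algorithms.*

*Proof sketch.* Let $v$ be the lowest density with positive odds. A long run of items of density $v$ pushes the algorithm out of its window, however its choices are correlated. Inserting such a run before every more valuable item makes the window worth at most $\alpha v$. The remaining constraints are linear in the expected allocation, and they yield (1). ∎

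### 4.2 Correlation helps

Let $\Lambda=\Lambda(\theta,D)$ be the least $y\ge1$ such that
$$\exp^{(i)}(y)\ge D^{i+1}/\theta\qquad\text{for all integers } i\ge0. \tag{2}$$
Only finitely many of these inequalities fail at $y=1$, so either $\Lambda=1$ or one of them is tight. Equivalently, omitting undefined terms,
$$\Lambda=\max\Big\{1,\ \frac D\theta,\ \ln\frac{D^2}\theta,\ \ln\ln\frac{D^3}\theta,\ \ln\ln\ln\frac{D^4}\theta,\ \dots\Big\}.$$

**Theorem 4.2.** *For all $\theta$, $\delta$ and finite $D$, we have $R_1=\Theta(D/\Lambda)$, with universal constants. As $\min\{\theta,\Lambda\}\to\infty$, uniformly in $\delta$,*
$$R_1=(1+o(1))\,\frac{\kappa D}{\Lambda}.$$

For example, fix a real $s>0$, put $\theta=D^s$, and let $D\to\infty$. Then
$$R_1\sim\kappa\cdot\begin{cases}\theta & 0<s<1,\\ D/((2-s)\ln D) & 1\le s<2,\\ D/\ln^{(\lfloor s\rfloor)}D & s\ge2.\end{cases}$$

**Lower bound.** One half of Theorem 4.2 holds in the following explicit form.

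**Theorem 4.3.** *Every 1-CTIF algorithm has ratio at least $\kappa D/(\Lambda+13)$.*

*Proof sketch.* Let $\beta$ be the ratio, and put $q(x)=\beta p(x)$ and $\tau=\kappa D/\beta$. After demand $D$ at density $x$, the knapsack has room with probability at most about $e^{-\tau q(x)}$. Items of density $2\beta x$ must still be accepted with probability about $1/\beta$. Hence $q(2\beta x)$ is at least about $e^{\tau q(x)}$. The table must therefore grow like a tower of exponentials, and yet it cannot exceed 1. ∎

**The First-Fit Lottery.** To match this bound, the algorithm should fill some outcomes of its randomness completely and leave the others empty. Draw a seed from the exponential distribution $\mu(dt)=e^{-t}dt$. Regard each $t\in[0,\infty)$ as a knapsack, called *column $t$*, whose load $z(t)$ is initially zero. Given a table with $p<1$, process item $j$ as follows.

1. Compute $F_j=\{t:z(t)+w_j\le1\}$.
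2. Choose $c_j$ so that $C_j=F_j\cap[0,c_j)$ satisfies $\mu(C_j)=p(x_j)\mu(F_j)$.
3. Add the item to every column in $C_j$. Accept it if the seed lies in $C_j$.

The columns do not depend on the seed. Each item adds at most one breakpoint to their contents, so item $j$ takes $O(j)$ arithmetic operations. Call a column *light* if $0<z(t)\le1/\kappa$, and write $|\cdot|$ for length.

**Lemma 4.4.** *The First-Fit Lottery is 1-CTIF, and the following hold.*

*(a) The nonempty columns form an interval $[0,H)$. If $H_j$ is the value of $H$ when item $j$ arrives, the item is accepted with probability at least $p(x_j)e^{-H_j}$.*

*(b) $|C_j|\le-\ln(1-p(x_j))$.*

*(c) The light columns are covered by at most two of the sets $C_j$.*

A constant table suffices when $\Lambda$ is bounded or equals $D/\theta$. Otherwise we use a table that grows as the lower bound demands. Put
$$\varepsilon=1/\Lambda,\qquad \tau=\Lambda-6\ln\Lambda-6,\qquad B=\kappa D/\tau.$$
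Starting from $q_{-1}=0$ and $y_0=1$, define
$$\ln q_i=\varepsilon+(1+\varepsilon)\tau q_{i-1},\qquad y_{i+1}=\frac{\varepsilon^2B}{4q_i}\,y_i,\qquad p(x)=\frac{q_i}B\ \text{ for } x\in[y_i,y_{i+1}). \tag{3}$$
The table ends with the first of these intervals that extends beyond $\theta$.

**Theorem 4.5.** *Suppose $\Lambda\ge30$ and $\Lambda\ne D/\theta$. Then (3) defines a table on $[1,\theta]$ with $p<1$, and the First-Fit Lottery with this table has ratio at most $\kappa D/(\Lambda-6\ln\Lambda-7)$.*

*Proof sketch.* An item with density in $[y_i,y_{i+1})$ is accepted with probability at least $1/B$ until $H$ passes $\ln q_i$. The demand bound prevents cheaper items from pushing $H$ that far. So if $H$ gets there, the algorithm has already collected enough value to make such items negligible. ∎

### 4.3 Waiting helps

A 1-CTIF algorithm owes the published odds to the very first item. If the window excludes a sliver at the bottom of the knapsack, the algorithm may stay closed for a while. This changes the answer polynomially.

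**The Delayed Lottery.** Fix an integer $n\ge1$. Partition the densities into tiers $i=1,\dots,n$, with tier $i$ contained in $[\theta^{(i-1)/n},\theta^{i/n}]$. Put
$$p(x)=D^{(i-n)/n}\ \text{ on tier } i,\qquad Q_i=D^{(i-1)/n},\qquad S_j=\sum_{h<j}p(x_h)w_h.$$
Draw $i$ uniformly from $\{1,\dots,n\}$, and then $\sigma$ uniformly from $[-1,2Q_i]$. Reject item $j$ if $S_j<\sigma$. Otherwise, if it fits, accept it by an independent coin of bias $p(x_j)$.

Define
$$\Gamma=\min_{n\ge1}\ \max\{\theta^{1/n},\,D^{1-1/n}\}.$$

**Theorem 4.6.** *Let $\alpha<1$.*

*(a) If $\delta\le1/2$ and $\delta<1-\alpha$, the Delayed Lottery is $\alpha$-CTIF and has ratio at most $24n(\theta^{1/n}+D^{1-1/n})$.*

*(b) For every $\delta$, we have $R_\alpha\ge\min\{\frac1{4(1-\alpha)},\frac\Gamma6\}$. Every deterministic $\alpha$-CTIF algorithm has ratio at least $\min\{\frac1{4(1-\alpha)},\frac\theta4,\frac D6\}$.*

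**Corollary 4.7.** *Let $1/(1+\ln\theta)\le\alpha<1$, and let $\delta$ be sufficiently small. Then $R_\alpha$ is within a factor $O(1+\ln\theta)$ of $\min\{1/(1-\alpha),\Gamma\}$. If also $\alpha\ge1-1/D$ and $\theta\le D^s$, then $R_\alpha=\Theta(\Gamma)$, with constants depending only on $s$.*

For small items, the optimal ratio is thus discontinuous at $\alpha=1$, unlike $\beta_\alpha$. When $\theta=D$ is large, it jumps from $\Theta(\sqrt D)$ to $(1+o(1))D/\ln D$.

### 4.4 Prediction permits unconditional fairness

A *frequency prediction* (Im et al., 2021) lists the finitely many densities that may occur. For each density $x$, it gives valid bounds $\underline s_x\le s_x\le\bar s_x$ on the total weight $s_x$ at that density. We call it *$\gamma$-accurate* if $\bar s_x\le\gamma\,\underline s_x$ for all $x$. As in Lechowicz et al., the table may depend on the prediction. No other demand bound is assumed here.

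**Theorem 4.8.** *Given a $\gamma$-accurate frequency prediction, there is a TIF algorithm with ratio at most $\gamma/\max\{1/2,1-\delta\}$. No ratio below $\kappa\gamma$ can be guaranteed by TIF algorithms for all such predictions.*

The optimal ratio is therefore exactly $2\gamma$ for $\delta>1/2$, and it tends to $\gamma$ for small items. Lechowicz et al. (2024, §3.1) state that nontrivial TIF is impossible even for $\gamma=1$. Their proof infers that one of several small items is accepted with high probability, and this step fails for correlated decisions. Their impossibility result without advance information is unaffected.

## 5 Conclusion

The value of a lottery under time fairness depends on how oversubscribed the knapsack can be. It is worth nothing under unbounded demand. Under bounded demand, correlated draws beat independent coins by an iterated logarithm, and a small exemption from fairness can gain a polynomial factor.

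Three gaps remain. We have not found the leading constant of $R_1$ when $\Lambda$ or $\theta$ is bounded. Corollary 4.7 leaves a logarithmic factor for general $\alpha$. For $\delta\le1/2$, the bounds in Theorem 4.8 differ by a factor $1+O(\delta^2)$.

## Appendix A: Related Work

Sun et al. (2024) show that random static prices are optimal for online selection and assignment. Such prices treat buyers equally once the price is drawn, which by Observation 3.3 is a different guarantee from CTIF. Im et al. (2021) and Daneshvaramoli et al. (2025) study OKP with predictions and no fairness constraint. For known input distributions, Aminian et al. (2026) design selection rules whose output distribution is independent of the arrival order. Averbakh et al. (2026) give tight group-fairness guarantees in terms of the expected load, also for stochastic inputs.

Several of our tools have precedents. Serving a request on a chosen portion of the algorithm's sample paths is the idea behind the magician of Alaei (2014) and its best-fit version for knapsacks (Jiang et al., 2021). Böckenhauer et al. (2014) simulate two packings and follow a random one. Our columns form a sliced packing in the sense of Alamdari et al. (2013). Lemma 4.4(c) adapts the First Fit analysis of Johnson et al. (1974), where the constant $\kappa$ also appears, and Theorem 4.8 uses the least-loaded rule of Graham (1966). The final calculation for Theorem 4.1 is an integrated form of the deterministic argument of Lechowicz et al.

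## Appendix B: Proofs

Two lower bounds use items of a common weight $1/m$, with $m\to\infty$. The knapsack then consists of $m$ slots, filled in order. Call slot $i$ *fair* if $i/m\in\mathcal A$. The fair slots have total weight within $1/m$ of $\alpha$. An item arrives in the window exactly when the next empty slot is fair.

### B.1 Proof of Theorem 4.1

The case $\theta=1$ is trivial. Otherwise, consider a $\beta$-competitive $\alpha$-CTIF algorithm. Fix $n$, put $\rho=\theta^{1/n}$, and let $g_i=\rho^i$ for $0\le i\le n$. Let $v$ be the least $g_i$ with $p(g_i)>0$. If there is none, set $v=\infty$ and omit all terms containing $v$ below.

**The instance.** After any prefix, consider a run of items of density $v$. At most $m$ are accepted, so their probabilities of arriving in the window sum to at most $m/p(v)$. Hence some finite run leaves the next slot fair with probability at most $1/m$. Call such a run a *flush*.

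Phase $i$ consists of $m$ items of density $g_i$, each preceded by a flush if $g_i>v$. After phases $0,\dots,i$, the optimum is $g_i$.

Items of density below $v$ never take fair slots. Items of density above $v$ put expected value at most $(n+1)\theta/m$ into fair slots. Let $f_i$ be the expected weight put into the other slots during phase $i$, in which all densities are at most $g_i$. Passing to a convergent subsequence as $m\to\infty$ gives numbers $f_i\ge0$ with
$$\sum_i f_i\le1-\alpha,\qquad \sum_{h\le i}g_hf_h\ge \frac{g_i}\beta-\alpha v\,\mathbf 1[g_i\ge v].$$

**The calculation.** Put $r=\alpha\rho\beta$ and $\Phi(x)=\rho\beta\sum_{g_i\le x}g_if_i$. The function $\Phi$ is nonnegative and nondecreasing, and
$$\Phi(x)\ge x-rv\,\mathbf 1[x\ge v]\qquad\text{on }[1,\theta]. \tag{4}$$
Consider the positive linear functional
$$J(G)=\frac{G(\theta)}\theta+\int_1^\theta\frac{G(x)}{x^2}\,dx.$$
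It maps $g\,\mathbf 1[x\ge g]$ to 1 for every $g\in[1,\theta]$, so $J(\Phi)\le(1-\alpha)\rho\beta$. For continuous piecewise linear $G$, it equals $G(1)+\int_1^\theta G'(x)\,dx/x$. In particular, $J(x)=1+\ln\theta$. Applying $J$ to (4) gives $\rho\beta\ge1+\ln\theta$, and hence $r\ge1$.

We claim that $J(x-\Phi)\le1+\ln r$.

- If $v=1$, then $x-\Phi(x)\le\min\{x,r\}$, which gives the claim.
- If $1<v<\infty$, then (4) and monotonicity give $\Phi(x)\ge v$ for $x\ge v$. Thus $x-\Phi(x)\le\min\{(x-v)^+,rv\}$, and $J(x-\Phi)\le\ln(1+r)\le1+\ln r$.
- If $v=\infty$, then $x-\Phi(x)\le0$.

It follows that $(1-\alpha)\rho\beta+\ln(\alpha\rho\beta)\ge\ln\theta$. The left side of (1) is increasing, so $\rho\beta\ge\beta_\alpha$. Let $n\to\infty$. ∎

### B.2 Proof of Theorem 4.3

Consider a $\beta$-competitive 1-CTIF algorithm. A one-item instance gives $p(1)\ge1/\beta$. Put
$$N_1=\lceil k\beta(\Lambda+4)\rceil,\qquad N_2=\lceil5k\beta\rceil\le N_1.$$
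If $(N_1+N_2)/(k+1)+1\ge D$, then $D\le\beta(\Lambda+9)/\kappa+2\le\beta(\Lambda+13)/\kappa$, as required. Otherwise $D>2\beta$, and every $w$ slightly larger than $1/(k+1)$ satisfies $w\le\delta$ and $(N_1+N_2)w+1\le D$. Fix such a $w$. All instances below then respect the demand bound.

**Floods and probes.** A *flood* at $x$ is a run of items of density $x$ and weight $w$. It is *long* if it has $N_1$ items and *short* if it has $N_2$. Exactly $k$ items of weight $w$ fit in the knapsack. Let $Y$ be $k$ minus the number accepted so far, and let $\pi=\Pr[Y\ge1]$.

We claim that after a flood of $N$ items at $x$, whatever floods preceded it,
$$\pi\le\exp(2-p(x)N/k). \tag{5}$$
Write $p=p(x)$. We may assume $pN/k>2$, so that $h=\lceil k/p\rceil\le2k/p<N$. Each item lowers $\mathbb E Y$ by $p\Pr[Y\ge1]\ge(p/k)\mathbb E Y$. After $N-h$ items, therefore, $\mathbb E Y\le ke^{2-pN/k}$. Each of the last $h$ items lowers $\mathbb EY$ by at least $p$ times the final value of $\pi$. Thus $k\pi\le hp\pi\le ke^{2-pN/k}$, which proves (5).

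A *probe* at $x$ consists of $k+1$ items of density $x$ and weight $1/(k+1)$. It makes the optimum at least $x$. None of its items fits if $Y=0$, so the algorithm gains at most $xp(x)\pi$ from it.

**The table grows like a tower.** Put $T_i=\exp^{(i)}(\Lambda)$ and $u_i=(2\beta)^i$. We show by induction that, if $u_i\le\theta$, a long flood at $u_i$ leaves
$$\pi\le\frac1{7T_{i+1}}, \tag{6}$$
and that a short flood suffices when $i\ge1$. By (5) and $e^2>7$, it is enough to show $p(u_i)N/k\ge T_i+4$ for the relevant length $N$.

For $i=0$, this follows from $p(1)\ge1/\beta$. For $i\ge1$, a long flood at $u_{i-1}$ followed by a probe at $u_i$ gives
$$\frac{u_i}\beta\le u_{i-1}+\frac{u_i\,p(u_i)}{7T_i}.$$
Since $u_{i-1}=u_i/(2\beta)$, we get $\beta p(u_i)\ge T_i$. Hence $p(u_i)N_2/k\ge5T_i\ge T_i+4$.

**Case I: $\theta<2\beta$.** Present a long flood at 1 and a probe at $\theta$. By (6) and (2),
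$$\frac\theta\beta\le kw+\frac\theta{7T_1}\le kw+\frac{\theta^2}{7D^2}.$$
Let $w\downarrow1/(k+1)$ and multiply by $\kappa D/\theta$. Since $\theta<D$, this gives $\kappa D/\beta\le D/\theta+1\le\Lambda+1$.

**Case II: $\theta\ge2\beta$.** Choose $\ell\ge1$ with $u_\ell\le\theta<u_{\ell+1}$. Present a long flood at $u_{\ell-1}$, a short flood at $u_\ell$, and a probe at $\theta$. By (6),
$$\frac\theta\beta\le u_{\ell-1}+\frac{u_\ell}{7T_\ell}+\frac\theta{7T_{\ell+1}}.$$
By (2) and $D>2\beta$, we have $T_i\ge u_{i+1}/\theta$ for all $i$. So each of $u_{\ell-1}$, $u_\ell/T_\ell$ and $\theta/T_{\ell+1}$ is at most $\theta/(2\beta)$. The right side is then at most $9\theta/(14\beta)$, so this case cannot occur. ∎

### B.3 Proof of Lemma 4.4

The real knapsack is the column indexed by the seed. Item $j$ fits exactly when the seed lies in $F_j$, so step 2 gives 1-CTIF. We will use the following property of First Fit.

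> **(FF)** If column $t$ holds item $j$, and a column $t'<t$ had room for $j$ when it arrived, then $t'$ holds $j$.

(a) An empty column has room for any item. So the nonempty columns form an initial interval by (FF), and $\mu(F_j)\ge e^{-H_j}$.

(b) Let $\varphi(t)=\mu(F_j\cap[t,\infty))\le e^{-t}$. Apart from finitely many points, $-\varphi'/\varphi$ is at least 1 on $F_j$ and zero elsewhere. Integrating over $[0,c_j)$ gives
$$|C_j|\le\ln\frac{\varphi(0)}{\varphi(c_j)}=-\ln(1-p(x_j)).$$

(c) The columns split into finitely many intervals with constant contents. First consider the light columns that hold an item of weight at most $1/(k+1)$. Take such an item $j$ from the rightmost of their intervals. Every light column had room for $j$, so by (FF) all columns in this group lie in $C_j$.

Each remaining light column holds only items heavier than $1/(k+1)$, and hence at most $k-1$ of them. Its load is at most $(k-1)/k\le1-\delta$, so it had room for every item. By (FF), any item from the rightmost interval of this group is held by the whole group. ∎

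### B.4 Proof of Theorem 4.5

**The table is well defined.** Since $\Lambda\ge30$, we have $1<\tau\le\Lambda$. Put $T_i=\exp^{(i)}(\Lambda)$. By hypothesis, $T_\ell=D^{\ell+1}/\theta$ for some $\ell\ge1$. Let
$$P_i=\prod_{h=0}^i4\Lambda^3q_h.$$
Using $(1+\varepsilon)e^\varepsilon\le1+3\varepsilon$ and $\varepsilon\tau\le1$, we get
$$\ln P_1\le\ln16+6\ln\Lambda+2\varepsilon+\tau+3<\Lambda.$$
Also, since $\ln u\le u/e$,
$$\ln P_{i+1}=\ln P_i+\ln P_0+(1+\varepsilon)\tau q_i\le2\ln P_i+P_i/4<P_i.$$
By induction, $P_i<T_i$ for all $i\ge1$. As $B\ge D/\Lambda$, it follows that $y_{\ell+1}\ge D^{\ell+1}/P_\ell>\theta$.

Let $h$ be the least index with $y_{h+1}>\theta$. Then $y_{h+1}>y_h$, which means $q_h/B<\varepsilon^2/4$. The $q_i$ are increasing, so $q_i/B<\varepsilon^2/4$ and $y_i<y_{i+1}$ for all $i\le h$. Thus the *tiers* $[y_i,y_{i+1})$, for $0\le i\le h$, cover $[1,\theta]$, and $p<1$.

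**The competitive ratio.** By Lemma 4.4(b), an item $j$ of tier $i$ has
$$|C_j|\le(1+\varepsilon)q_i/B\le\varepsilon/4.$$
By Lemma 4.4(c), the light columns have total length at most $\varepsilon/2$.

Call an item $j$ of tier $i$ *early* if $H_j\le\ln q_i$, and *late* otherwise. By Lemma 4.4(a), each early item is accepted with probability at least $1/B$. Early items therefore contribute at most $B\cdot\mathrm{ALG}$ to the optimum.

If there are late items, let $i$ be the highest tier that contains one. At the end, all columns in $[0,\ln q_i)$ are nonempty, so
$$\int_0^{\ln q_i}z(t)\,dt\ge\frac{\ln q_i-\varepsilon/2}\kappa=\frac\varepsilon{2\kappa}+\frac{(1+\varepsilon)\tau q_{i-1}}\kappa.$$
Items of tiers below $i$ contribute at most $D(1+\varepsilon)q_{i-1}/B$ to this integral, which is exactly the last term. Hence items of density at least $y_i$ contribute at least $\varepsilon/4$. The seed has probability density at least $1/q_i$ on this interval, so
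$$\mathrm{ALG}\ge\frac{\varepsilon y_i}{4q_i}=\frac{y_{i+1}}{\varepsilon B}.$$
All late items have density below $y_{i+1}$, so they contribute at most $y_{i+1}\le\varepsilon B\cdot\mathrm{ALG}$ to the optimum. The ratio is at most $(1+\varepsilon)B\le\kappa D/(\tau-1)$. ∎

### B.5 Proof of Theorem 4.2

Theorem 4.3 gives both lower bounds. Theorem 4.5 gives both upper bounds except in two cases, where we run the First-Fit Lottery with a constant table $p$.

**Case I: $\Lambda<30$.** Take $p=1-e^{-1/D}\ge1/(2D)$. Then $|C_j|\le1/D$, so $\int_0^\infty z(t)\,dt\le1$. Lemma 4.4(c) gives $H\le\kappa+2/D\le3$. Every item is accepted with probability at least $e^{-3}/(2D)$, so the ratio is $O(D)=O(D/\Lambda)$.

**Case II: $\Lambda=D/\theta$.** Take $p<1/3$. If $e^{-H}\ge p$ at the end, every item is accepted with probability at least $p^2$. Otherwise, the empty and light columns have total probability at most $3p$, by Lemma 4.4(c). Then $\mathrm{ALG}\ge(1-3p)/\kappa$, while $\mathrm{OPT}\le\theta$. The ratio is therefore at most
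$$\max\{p^{-2},\ \kappa\theta/(1-3p)\}.$$
Choosing $p=1/4$ gives at most $16\theta$. For large $\theta$, choosing $p=\theta^{-1/2}$ gives $(1+o(1))\kappa\theta$. Since $\theta=D/\Lambda$, both claims follow. ∎

### B.6 Proofs of Theorem 4.6 and Corollary 4.7

**Part (a).** Use the window $[1-\alpha,1]$. While $S_j<\sigma$, the knapsack is empty and $z_j+w_j\le\delta<1-\alpha$. Every item that arrives in the window is therefore decided by a fresh coin of bias $p(x_j)$. This proves $\alpha$-CTIF.

Fix any tier $i$ and any item $j$ with $S_j\le2Q_i$. With probability at least $1/(12nQ_i)$, we have $\sigma\in[S_j-1/4,S_j]$. Given such a $\sigma$, we have $\mathbb E z_j\le S_j-\sigma\le1/4$. By Markov's inequality, the item then fits with probability at least $1/2$. Hence
$$\Pr[\text{item } j\text{ is accepted}]\ge\frac{p(x_j)}{24nQ_i}. \tag{7}$$

Call an item $j$ of tier $i$ *early* if $S_j\le2Q_i$, and *late* otherwise. By (7), early items contribute at most $24nD^{1-1/n}\mathrm{ALG}$ to the optimum.

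If there are late items, let $i$ be the highest tier that contains one. The sum of $p(x_j)w_j$ over items with $S_j\le2Q_i$ exceeds $2Q_i$. Tiers below $i$ account for at most $D\cdot D^{(i-1-n)/n}=Q_i$ of this sum. Applying (7) to the other items gives $\mathrm{ALG}\ge\theta^{(i-1)/n}/(24n)$. Late items thus contribute at most $\theta^{i/n}\le24n\theta^{1/n}\mathrm{ALG}$ to the optimum.

**Part (b).** Consider a $\beta$-competitive $\alpha$-CTIF algorithm. We may assume $1-\alpha\le1/(4\beta)$. Use items of weight $1/m$, with $m\to\infty$. An instance of $m$ items of density 1 gives $1/\beta\le1-\alpha+p(1)$, so $p(1)\ge1/(2\beta)$.

Let $d=\lfloor D\rfloor-1\ge D/3$. Take any $u\ge1$ with $p(u)>0$ and $x=4\beta u\le\theta$. Present $m$ rounds, each consisting of $d$ items of density $u$ and then one of density $x$. The total weight is $d+1\le D$, and the optimum is $x$.

Let $M_u$ and $M_x$ count the items of each density that arrive in the window. Utilization never decreases, so these items are consecutive in the input, and $M_x\le1+M_u/d$. The capacity constraint gives $p(u)\,\mathbb EM_u\le m$. Therefore
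$$\frac x\beta\le u+x\Big(1-\alpha+\frac1m\Big)+\frac{x\,p(x)}m\Big(1+\frac m{d\,p(u)}\Big).$$
The three terms bound the value of the cheap items, of the expensive items outside fair slots, and of the expensive items in fair slots. Letting $m\to\infty$ yields
$$p(4\beta u)\ge\frac D{6\beta}\,p(u). \tag{8}$$
Choose $n\ge1$ with $(4\beta)^{n-1}\le\theta<(4\beta)^n$. Iterating (8) gives $1\ge(D/(6\beta))^{n-1}/(2\beta)$. Hence
$$6\beta\ge\max\{\theta^{1/n},D^{1-1/n}\}\ge\Gamma.$$
For a deterministic algorithm we may take $p$ to have values in $\{0,1\}$, so $p(1)=1$. Then either $4\beta>\theta$, or (8) gives $6\beta\ge D$. ∎

**Corollary 4.7.** The lower bounds follow from part (b), using $\Gamma\le D$ for the second statement. Restricting the minimum in $\Gamma$ to $n\le\lceil1+\ln\theta\rceil$ loses at most a factor $e$, so part (a) gives ratio $O((1+\ln\theta)\Gamma)$. Also, (1) and $\alpha\ge1/(1+\ln\theta)$ imply $\alpha\beta_\alpha\ge1$. Hence ECT has limiting ratio $\beta_\alpha\le(\ln\theta)/(1-\alpha)$. The better of these two algorithms gives the first statement.

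If $\theta\le D^s$, the increasing term $D^{1-1/n}$ dominates for $n\ge s+1$. The minimum is then attained at some $n\le\lceil s\rceil+1$, and part (a) gives the second statement. ∎

### B.7 Proof of Theorem 4.8

**Upper bound.** Let $y_x\in[0,1]$ maximize $\sum_x x\bar s_xy_x$ subject to $\sum_x\bar s_xy_x\le1$. Put $c=\max\{1/2,1-\delta\}$ and $p(x)=cy_x$. An algorithm that accepts each item with probability exactly $p(x_j)$ earns
$$c\sum_x xs_xy_x\ge\frac c\gamma\sum_x x\bar s_xy_x\ge\frac c\gamma\,\mathrm{OPT}.$$
To realize these probabilities, draw the seed uniformly from $[0,1)$ and add item $j$ to columns of total length $p(x_j)\le c$. Throughout, $\int z(t)\,dt\le c$.

If $\delta\le1/2$, use the least loaded columns of $[0,1)$. By induction, any two loads differ by at most $\delta$. Every load is therefore at most $c+\delta=1$.

If $\delta>1/2$, then $c=1/2$. Use the leftmost columns of $[0,\infty)$ that have room. Property (FF) holds, and the nonempty columns form an interval $[0,H)$. We must show $H\le1$.

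Suppose $H>1$, and let $t$ be a nonempty column of least load $b$. Then $b<1/2$. Consider another nonempty column $t'$ of load at most $1-b$.

- If $t'<t$, then by (FF) it holds every item of $t$.
- If $t'>t$, then by (FF) column $t$ holds every item of $t'$. By minimality, their contents are equal.

All such columns thus share an item with $t$, so their total length is at most $1/2$. This gives
$$\int z(t)\,dt\ge\frac b2+(1-b)\Big(H-\frac12\Big)>\frac12,$$
a contradiction.

**Lower bound.** Use only density 1. Fix $w\in(1/(k+1),\delta]$ and an integer $n\ge\gamma/w$. Predict $\bar s_1=nw$ and $\underline s_1=nw/\gamma\ge1$. The instance with $n$ items of weight $w$ forces $p(1)\le k/n$. The same prediction allows an instance of total weight $\underline s_1$ that contains a subset of weight exactly 1. On it, the optimum is 1 and the algorithm earns at most $kw/\gamma$. Letting $w\downarrow1/(k+1)$ gives the bound $\kappa\gamma$. ∎
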